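\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{result}{Result}[section]
\newtheorem{assumptions}{Assumptions}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\Eg}{\mathcal E_{\mathrm{gen}}}
\newcommand{\Et}{\mathcal E_{\mathrm{train}}}
\newcommand{\toP}{\xrightarrow{\ \mathbb P\ }}
\newcommand{\oP}{o_{\mathbb P}(1)}

\title{Gradient flow in the Gaussian covariate model:\\ a short proof of the exact learning curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodin and Macris expressed the limiting test and training errors of gradient flow in the Gaussian covariate model as contour integrals of solutions of self-consistent equations. The difficult term contains a product of two resolvents. We give an elementary proof that needs no deterministic equivalent for this product. We append the test point to the training set. A Schur complement and rotation invariance then show that the test residual is asymptotically Gaussian, with an explicit variance. Given the data, the same residual is exactly Gaussian, and its variance is the test error. The test error must therefore converge, and the formulas follow by expanding a square. We obtain convergence in probability at each fixed time, for every ridge parameter $\lambda\ge0$, for the errors averaged over an isotropic initialization. We assume proportional dimensions and weak convergence of two population spectral measures. For the closed-contour form of the limit, the contour must enclose the limiting spectrum and any outliers that carry a positive share of the labels. An example shows that the last condition cannot be dropped.
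\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

The test error of ridge regression is known exactly when the number of samples is proportional to the dimension \cite{DW,HMRT,Lou}. Its evolution during training was studied in \cite{AKT} for least squares and in \cite{BM21} for random features. Bodin and Macris \cite{BM} then gave the whole learning curve of gradient flow for a general covariance and a general, possibly misspecified, linear teacher. Their derivation assumes that the random traces concentrate. It evaluates them with linear pencils, through a fixed-point equation for which they give a non-rigorous argument based on Dyson Brownian motion.

The obstacle is a term in which the population covariance sits between two sample resolvents with different spectral parameters. Such terms have since been computed by diagrammatic expansion \cite{Ata}, by differentiating a local law for a block matrix \cite{DPR}, and by interpolating along a path of spectral parameters \cite{Cheng}. The simplest rigorous treatment we know, and the closest to ours, is that of Stark and D\"ornemann \cite{SD}, applied to spectral estimators in \cite{SKD}. Their Lemma~3.1 replaces the population covariance by the sample covariance, up to scalar factors, and so reduces two resolvents to one. Their proofs remove each sample in turn and control the resulting sums of dependent quadratic forms by averaging bounds. They also need fluctuation and bias estimates for a single resolvent. The works \cite{SD,SKD,Cheng} cover non-Gaussian data and give rates or almost sure convergence, which we do not attempt.

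Here we show that in the Gaussian model of \cite{BM} it suffices to find the law of one scalar, the residual at one test point. This gives the limit of the test error and its concentration at the same time.

Most of the ingredients are old. The leave-one-out formula, and its combination with rotations of the sample space, underlie generalized cross-validation \cite{GHW}. That corrected training residuals imitate test residuals is known for ridge regression \cite{HMRT,PRT} and, in mean square, for iterative algorithms \cite{BT}; Lemma~3.1 of \cite{SD} is a two-parameter form of the same principle. The link between Gaussian projections and concentration of the norm is familiar from \cite{DF}. An unbounded contour is used for gradient flow in \cite{Cheng}, and the function $f_0$ below goes back to \cite{LP}. Appendix~\ref{app:spec} is the classical rank-one argument of \cite{MP,SB}, applied to columns as in \cite{Jac,Bach}, with a sign symmetry also used in \cite{Jac}. We include it in order to rely on no theorem of random matrix theory.

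\subsection{Model description}

\paragraph{Data:} We keep the notation of \cite{BM}. The matrix $Z\in\R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries. Given $A\in\R^{d\times p_A}$, $B\in\R^{d\times p_B}$ and $\beta^*\in\R^{p_B}$, let $w=B\beta^*$. The student observes the features $\hat X=ZA$ and the labels $Y=Zw$. We set
\[
U=AA^T,\qquad V^*=ww^T,\qquad S=\hat X^T\hat X,\qquad K=\hat X\hat X^T=ZUZ^T .
\]
A component of $w$ in the kernel of $U$ plays the role of label noise.

\paragraph{Test and training error:} With a fresh sample $\chi\sim\mathcal N(0,I_d/d)$, these are
\[
\Eg(\beta)=\E_\chi\big[(\chi^Tw-\chi^TA\beta)^2\big]=\frac1d\|w-A\beta\|^2,
\qquad
\Et(\beta)=\frac1n\|Y-\hat X\beta\|^2 .
\]

\paragraph{Gradient flow:} For $\lambda\ge0$, the weights follow $\dot\beta_t=\hat X^TY-(S+\lambda)\beta_t$. The initial vector $\beta_0$ is independent of the data, centered, and has covariance $r_0^2I$. We write $\langle\Eg\rangle_t$ and $\langle\Et\rangle_t$ for the errors of $\beta_t$ averaged over $\beta_0$ only. These are the quantities computed in \cite[Appendix~A]{BM}. They are still random through $Z$.

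\subsection{Contributions}
\begin{enumerate}
\item We prove the test and training error formulas of \cite[Results 2.1 and 2.4]{BM}. The tools are Schur complements, the variance of a Gaussian quadratic form, basic facts on weak convergence, and Cauchy's formula. The one-page argument of Appendix~\ref{app:test} takes the place of the two-resolvent theory.
\item We show that the test error from zero initialization converges to the integral of a square against one positive measure (Result~\ref{res:square}). This form needs no bound on $\|U\|$ and no compactness of the limiting spectrum.
\item We prove concentration with respect to the data and validity at $\lambda=0$, both of which are assumed in \cite{BM}. We also make precise which contours may be used.
\end{enumerate}

\paragraph{Notations:} As in \cite{BM}, $\Tr_d[\cdot]=\lim_{d\to\infty}\frac1d\Tr[\cdot]$. Weak convergence of finite measures is tested against bounded continuous functions, and $\toP$ denotes convergence in probability. We write $\mathbb D=\C\setminus[0,\infty)$ and
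\[
g_t(z)=\frac{1-e^{-t(z+\lambda)}}{z+\lambda},
\]
which is an entire function of $z$.

\section{Main results}

Let $u_1,\dots,u_d$ be the eigenvalues of $U$, and let $w_1,\dots,w_d$ be the coordinates of $w$ in a corresponding orthonormal eigenbasis.

\begin{assumptions}[High-dimensional limit]\label{asm}
The quantities $A,B,\beta^*$ are deterministic, and as $d\to\infty$:
\begin{enumerate}
\item $n/d\to\phi\in(0,\infty)$ and $p_A/d\to\psi\in(0,\infty)$;
\item the measures $\rho_d=\frac1d\sum_ju_j\delta_{u_j}$ and $\nu_d=\frac1d\sum_jw_j^2\delta_{u_j}$ converge weakly to finite measures $\rho$ and $\nu$.
\end{enumerate}
\end{assumptions}

These assumptions are in force throughout. The second one gives a meaning to the deterministic traces in the formulas: for bounded continuous $f$,
\[
\Tr_d[Uf(U)]=\int f\,\dd\rho,\qquad \Tr_d[V^*f(U)]=\int f\,\dd\nu .
\]
We put $c_0=\Tr_d[V^*]$. Define two random positive measures on $[0,\infty)$ by
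\[
\int f\,\dd\mu_n=\frac1n\Tr f(K),\qquad \int f\,\dd\sigma_n=\frac1nY^Tf(K)Y .
\]
Their limits are classical. They are derived in Appendix~\ref{app:spec}.

\begin{result}\label{res:spec}
The measures $\mu_n$ and $\sigma_n$ converge weakly in probability to deterministic measures $\mu$ and $\sigma$, of masses $1$ and $c_0$. For $z\in\mathbb D$ let $m(z)=\int\frac{\mu(\dd v)}{v-z}$, $q(z)=\int\frac{\sigma(\dd v)}{v-z}$ and $\zeta_z=1/m(z)$. Then
\begin{align}
\zeta_z&=-z+\Tr_d\big[\zeta_zU(\phi U+\zeta_z)^{-1}\big],\label{eq:zeta}\\
q(z)&=\Tr_d\big[V^*(\phi U+\zeta_z)^{-1}\big].\label{eq:q}
\end{align}
For $z<0$, $\zeta_z$ is the only positive solution of \eqref{eq:zeta}. This determines the holomorphic function $\zeta$ on $\mathbb D$.
\end{result}

Since $S$ and $K$ have the same nonzero eigenvalues, $S$ has a limiting eigenvalue distribution $\hat\mu$, given by $\psi\hat\mu=\phi\mu+(\psi-\phi)\delta_0$. Let $\Lambda$ be the closure of $\supp\hat\mu\cup(\supp\sigma\setminus\{0\})$. A closed contour $\Gamma\subset\C\setminus\Lambda$, possibly with several components, is \emph{admissible} if it winds once around each point of $\Lambda$. Such contours exist exactly when $\Lambda$ is bounded.

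\subsection{Time evolution of the test error}

The next statement is the main formula of \cite{BM}.

\begin{result}\label{res:main}
Let $\Gamma$ be admissible. For every $t\ge0$ and $\lambda\ge0$,
\[
\langle\Eg\rangle_t\toP c_0+r_0^2\mathcal B_0(t)+\mathcal B_1(t),
\]
where
\begin{align}
\mathcal B_1(t)&=\frac{-1}{4\pi^2}\oint_\Gamma\oint_\Gamma g_t(x)g_t(y)f_1(x,y)\,\dd x\,\dd y+\frac1{i\pi}\oint_\Gamma g_t(z)f_2(z)\,\dd z,\label{eq:B1}\\
\mathcal B_0(t)&=\frac{-1}{2i\pi}\oint_\Gamma e^{-2t(z+\lambda)}f_0(z)\,\dd z.\label{eq:B0}
\end{align}
Here $f_1(x,y)=f_2(x)+f_2(y)+\tilde f_1(x,y)-c_0$,
\begin{equation}\label{eq:f02}
f_0(z)=-\Big(1+\frac{\zeta_z}z\Big),\qquad f_2(z)=c_0-\Tr_d\big[\zeta_zV^*(\phi U+\zeta_z)^{-1}\big],
\end{equation}
and $\tilde f_1(x,y)$ is the unique solution of
\begin{equation}\label{eq:f1}
\tilde f_1(x,y)=\Tr_d\Big[(\phi U+\zeta_x)^{-1}\big(\zeta_x\zeta_yV^*+\tilde f_1(x,y)\,\phi U^2\big)(\phi U+\zeta_y)^{-1}\Big].
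\end{equation}
These equations define the functions for arguments in $\mathbb D$, and the functions extend holomorphically to $\C\setminus\Lambda$.
\end{result}

We deduce it in Appendix~\ref{app:contour} from a more general statement, proved in Appendix~\ref{app:test}. Let $\gamma$ be the positively oriented boundary of the half-strip $\{\Re z>-\lambda-1,\ |\Im z|<1\}$. For $t>0$ define a complex measure on $\gamma$ and a function on $[0,\infty)$ by
\begin{equation}\label{eq:F}
\omega_t(\dd z)=\frac{e^{-t(z+\lambda)}}{z+\lambda}\,\frac{\dd z}{2i\pi},
\qquad
F_t(v)=\int_\gamma\frac{\zeta_z}{v-z}\,\omega_t(\dd z).
\end{equation}

\begin{result}\label{res:square}
Let $t>0$ and $\lambda\ge0$. Whether or not $\Lambda$ is bounded, $F_t$ is real, bounded and continuous, and
\begin{equation}\label{eq:square}
\langle\Eg\rangle_t\toP\int F_t(v)^2\,\sigma(\dd v)-\frac{r_0^2}{2i\pi}\int_\gamma e^{-2t(z+\lambda)}f_0(z)\,\dd z .
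\end{equation}
\end{result}

\paragraph{Remark 1} The calculation in \cite{BM} applies Cauchy's formula on contours that enclose all eigenvalues of $S$, and then passes to a fixed contour. If, with probability tending to one, the eigenvalues lie in a fixed compact set enclosed by $\Gamma$, then $\Gamma$ is admissible, because $\sigma_n$ is carried by these eigenvalues and $0$. The wording of the assumption in \cite{BM} asks only that $\Gamma$ enclose $\supp\hat\mu$. Section~\ref{sec:outlier} shows that, taken literally, this is not enough. There is no need to exclude $-\lambda$, since $g_t$ is entire.

\paragraph{Remark 2} The results extend to random $A,B,\beta^*$ independent of $Z$, provided $\rho_d$ and $\nu_d$ converge weakly in probability to deterministic limits. Indeed, we may pass to subsequences along which they converge almost surely, and condition on $A,B,\beta^*$.

\subsection{Time evolution of the training error}

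\begin{result}\label{res:train}
Let $\Gamma$ be admissible and let $\eta_z=-z/\zeta_z$. For every $t\ge0$ and $\lambda\ge0$,
\[
\langle\Et\rangle_t\toP c_0+r_0^2\mathcal H_0(t)+\mathcal H_1(t),
\]
where $\mathcal H_1$ and $\mathcal H_0$ are given by \eqref{eq:B1} and \eqref{eq:B0} with $f_0,f_2,f_1$ replaced by
\begin{gather*}
h_0(z)=\eta_zf_0(z),\qquad h_2(z)=\eta_z\big(c_0f_0(z)+f_2(z)\big),\\
h_1(x,y)=h_2(x)+h_2(y)+\eta_x\eta_y\tilde f_1(x,y)-c_0 .
\end{gather*}
\end{result}

\section{Applications and examples}

\subsection{Infinite training time}
Let $\lambda>0$, and move the vertical side of $\gamma$ to $\Re z=-\lambda/2$. In \eqref{eq:F} this crosses the pole at $-\lambda$, so as $t\to\infty$,
\[
F_t(v)=\frac{\zeta_{-\lambda}}{v+\lambda}+O(e^{-t\lambda/2})
\]
uniformly in $v$. The same move shows that the second term of \eqref{eq:square} tends to zero. By \eqref{eq:f1sigma} below, the limiting test error tends to $\tilde f_1(-\lambda,-\lambda)$. Also $1-vg_t(v)\to\lambda/(v+\lambda)$, so by \eqref{eq:trainsplit} the limiting training error tends to $\eta_{-\lambda}^2\tilde f_1(-\lambda,-\lambda)$. These are Results~2.3 and~2.5 of \cite{BM}.

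\subsection{Regression of a noisy linear function}
Suppose that $\nu=r^2\rho+\varepsilon^2\delta_0$. This describes an isotropic teacher of strength $r$ acting on the student's features, with label noise of variance $\varepsilon^2$. Equations \eqref{eq:zeta} and \eqref{eq:q} give $q(z)=r^2(1+zm(z))+\varepsilon^2m(z)$, that is, $\sigma(\dd v)=(r^2v+\varepsilon^2)\mu(\dd v)$. For $r_0=0$ and $t>0$ the learning curve is therefore $\int F_t(v)^2(r^2v+\varepsilon^2)\,\mu(\dd v)$.

\subsection{A teacher aligned with an outlier}\label{sec:outlier}
Take $A=e_1e_1^T\in\R^{d\times d}$, $w=\sqrt d\,e_1$ and $r_0=0$. The matrix $S$ has a single nonzero eigenvalue, which tends to $\phi$. Solving the one-dimensional flow shows that the test error tends to $(1-\phi g_t(\phi))^2$. Here
\[
\hat\mu=\delta_0,\quad \sigma=\delta_\phi,\quad \zeta_z=-z,\quad f_2(z)=\frac{\phi}{\phi-z},\quad f_1(x,y)=f_2(x)f_2(y).
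\]
An admissible contour encloses $\phi$ and gives the correct limit. A small circle around $\supp\hat\mu=\{0\}$ gives $\mathcal B_1=0$, which is wrong for every $t>0$.

\section{Conclusion}

From zero initialization, the limiting training and test errors are the squared norms in $L^2(\sigma)$ of the two functions $1-vg_t(v)$ and $F_t(v)$. The double contour integrals of \cite{BM} are the expansions of these squares, and the self-consistent equation for $\tilde f_1$ follows from divided differences of the one-resolvent equations. The proof uses Gaussianity in an essential way, through rotation invariance and through the conditional law of the test residual. For other designs, methods such as those of \cite{SD,Cheng} are still needed.

\appendix

\section{Gradient flow calculations}\label{app:flow}

The solution of the flow is $\beta_t=e^{-t(S+\lambda)}\beta_0+b_t$, where $b_t=g_t(S)\hat X^TY=\hat X^Tg_t(K)Y$. Averaging over $\beta_0$ gives
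\begin{align}
\langle\Eg\rangle_t&=\Eg(b_t)+\frac{r_0^2}d\Tr\big[Ae^{-2t(S+\lambda)}A^T\big],\label{eq:gensplit}\\
\langle\Et\rangle_t&=\int(1-vg_t(v))^2\,\sigma_n(\dd v)+r_0^2\int ve^{-2t(v+\lambda)}\,\mu_n(\dd v).\label{eq:trainsplit}
\end{align}
For $t>0$ the density of $\omega_t$ decays exponentially along $\gamma$. Taking residues at $-\lambda$ and at $v$, we find for $v$ in the open half-strip
\begin{equation}\label{eq:res}
\int_\gamma\omega_t(\dd z)=1,\qquad\int_\gamma\frac{\omega_t(\dd z)}{v-z}=g_t(v).
\end{equation}
Thus $b_t$ is an average of ridge estimators with complex penalties:
\begin{equation}\label{eq:mix}
b_t=\int_\gamma\hat X^T(K-z)^{-1}Y\,\omega_t(\dd z).
\end{equation}
We shall also use that, for a standard Gaussian vector $G$ and a real symmetric matrix $M$,
\begin{equation}\label{eq:quad}
\E[G^TMG]=\Tr M,\qquad\operatorname{Var}(G^TMG)=2\Tr M^2 .
\end{equation}

\section{Limiting spectral measures}\label{app:spec}

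We prove Result~\ref{res:spec}. In the eigenbasis of $U$, the columns $\xi_1,\dots,\xi_d$ of $Z$ are still independent $\mathcal N(0,I_n/d)$ vectors, and
\[
K=\sum_ju_j\xi_j\xi_j^T,\qquad Y=\sum_jw_j\xi_j .
\]
Fix $s>0$. Let $R=(K+s)^{-1}$, $m_n=\frac1n\Tr R$ and $q_n=\frac1nY^TRY$.

\paragraph{Removing one column.} Let $R_j=(K-u_j\xi_j\xi_j^T+s)^{-1}$, which is independent of $\xi_j$, and let $\alpha_j=\xi_j^TR_j\xi_j\ge0$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
M_{jk}:=\xi_k^TR\xi_j=\frac{\xi_k^TR_j\xi_j}{1+u_j\alpha_j}.
\end{equation}
The matrix $R_j-R$ has rank at most one and norm at most $1/s$. Together with \eqref{eq:quad}, this yields $\E|\alpha_j-\frac1d\Tr R|\le(\sqrt{2n}+1)/(ds)$. For each $u\ge0$ the map $a\mapsto a/(1+ua)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Since $m_n\le1/s$ and $n/d\to\phi$, we get
\begin{equation}\label{eq:diag}
\max_j\ \E\Big|M_{jj}-\frac{\phi m_n}{1+\phi u_jm_n}\Big|\to0 .
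\end{equation}
For $j\ne k$, \eqref{eq:SM} gives $\E M_{jk}^2\le\frac1d\E\|R_j\xi_k\|^2\le n/(ds)^2$. Changing the sign of one column preserves $R$ and the law of $Z$, so the variables $(M_{jk})_{j<k}$ are orthogonal in $L^2$. Hence
\begin{equation}\label{eq:off}
\E\Big(\frac1n\sum_{j\ne k}w_jw_kM_{jk}\Big)^2\le\frac{2\|w\|^4}{nd^2s^2}\to0 .
\end{equation}
Now $1-sm_n=\frac1n\Tr[KR]=\frac1n\sum_ju_jM_{jj}$ and $q_n=\frac1n\sum_{j,k}w_jw_kM_{jk}$. The masses of $\rho_d$ and $\nu_d$ are bounded, so \eqref{eq:diag} and \eqref{eq:off} give
\begin{equation}\label{eq:approx}
1-sm_n=\int\frac{m_n\,\rho_d(\dd u)}{1+\phi um_n}+\oP,\qquad
q_n=\int\frac{m_n\,\nu_d(\dd u)}{1+\phi um_n}+\oP .
\end{equation}

\paragraph{Passing to the limit.} On $[0,\infty)$, the continuous function $\Phi_d(a)=sa+\int\frac{a\,\rho_d(\dd u)}{1+\phi ua}$ starts at $0$ and increases with slope at least $s$. The same holds for its pointwise limit $\Phi$, defined with $\rho$. Let $a_s$ be the unique positive root of $\Phi(a)=1$. By \eqref{eq:approx},
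\[
s|m_n-a_s|\le|\Phi_d(m_n)-\Phi_d(a_s)|\toP0,
\qquad\text{and then}\qquad
q_n\toP\int\frac{a_s\,\nu(\dd u)}{1+\phi ua_s}=:\ell_s .
\]
The equation $\Phi(a_s)=1$ implies $0\le1-sa_s\le\rho(\R)/s$. Hence $sa_s\to1$ and $s\ell_s\to c_0$ as $s\to\infty$. These are also the limits of the masses $\mu_n(\R)=1$ and $\sigma_n(\R)=\|Y\|^2/n$, since $Y$ has independent $\mathcal N(0,\|w\|^2/d)$ entries.

The usual continuity argument now applies. Every subsequence has a further one along which the masses, and $m_n,q_n$ for all rational $s$, converge almost surely. Any vague limits $\mu,\sigma$ of $\mu_n,\sigma_n$ then have Stieltjes transforms $m(-s)=a_s$ and $q(-s)=\ell_s$ at these points. This determines them, and shows that no mass is lost, so the convergence is weak.

We have obtained \eqref{eq:zeta} and \eqref{eq:q} for negative rational $z$. For $z\in\mathbb D$, the number $m(z)$ is positive or non-real, so $\zeta_z\notin(-\infty,0]$. Both sides of \eqref{eq:zeta} and \eqref{eq:q} are therefore holomorphic on $\mathbb D$, and the identity theorem concludes. \qed

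\section{Test error limit with one additional sample}\label{app:test}

We prove Result~\ref{res:square}. Let $\chi\sim\mathcal N(0,I_d/d)$ be independent of $Z$, with features $\hat x=A^T\chi$ and label $y_0=w^T\chi$. We compute in two ways the law of the test residual
\[
\Delta=y_0-\hat x^Tb_t=\chi^T(w-Ab_t).
\]

\paragraph{Step 1: append the test point.} Add $\chi^T$ to $Z$ as row number $0$. Let $Z_+,K_+,Y_+$ be the data, Gram matrix and labels of these $n+1$ samples, and let $Q(z)=(K_+-z)^{-1}$. For $z\in\mathbb D$, the Schur complement of $K-z$ in $K_+-z$ is
\begin{equation}\label{eq:schur}
\hat\zeta_z:=\frac1{Q(z)_{00}}=\|\hat x\|^2-z-\hat x^T\hat X^T(K-z)^{-1}\hat X\hat x=-z\big(1+\hat x^T(S-z)^{-1}\hat x\big).
\end{equation}
The same block inversion shows that row $0$ of $Q(z)$ is $\hat\zeta_z^{-1}\big(1,\,-\hat x^T\hat X^T(K-z)^{-1}\big)$. Apply this row to $Y_+$ and use \eqref{eq:res} and \eqref{eq:mix}. We obtain the exact identity
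\begin{equation}\label{eq:exact}
\Delta=\int_\gamma\hat\zeta_z\,[Q(z)Y_+]_0\ \omega_t(\dd z).
\end{equation}

\paragraph{Step 2: rotate the samples.} For every orthogonal matrix $O$, $OZ_+$ has the law of $Z_+$, so $(OK_+O^T,OY_+)$ has the law of $(K_+,Y_+)$. We may thus replace the coordinate vector $e_0$ by $G/\|G\|$, where $G\sim\mathcal N(0,I_{n+1})$ is independent of $Z_+$. For real bounded continuous $f$, this gives
\begin{align}
f(K_+)_{00}&\overset{\rm law}=\frac{G^Tf(K_+)G}{\|G\|^2}\toP\int f\,\dd\mu,\label{eq:rot1}\\
[f(K_+)Y_+]_0&\overset{\rm law}=\frac{G^Tf(K_+)Y_+}{\|G\|}\xrightarrow{\ \rm law\ }\mathcal N\Big(0,\int f^2\,\dd\sigma\Big).\label{eq:rot2}
\end{align}
Indeed $\|G\|^2/(n+1)\toP1$, and Result~\ref{res:spec} applies to $n+1$ samples with the same limits. The first line then follows from \eqref{eq:quad}. In the second, the numerator is, given $Z_+$, a centered Gaussian variable of variance $Y_+^Tf(K_+)^2Y_+$.

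\paragraph{Step 3: replace $\hat\zeta$ by $\zeta$.} By \eqref{eq:rot1} for the real and imaginary parts of $1/(v-z)$, we have $\hat\zeta_z\toP\zeta_z$. Each $z\in\gamma$ is at distance at least $1$ from $[0,\infty)$, so $\|Q(z)\|\le1$, and $|\hat\zeta_z|\le|z|(1+\|\hat x\|^2)$ by \eqref{eq:schur}. By Minkowski's inequality, $\|\hat x\|^2=\sum_ju_j\chi_j^2$ has $L^4$ norm $O(\frac1d\Tr U)=O(1)$. Hence $\hat\zeta_z$ converges in $L^2$, and for a constant $C$ independent of $d$ and of $z\in\gamma$,
\begin{equation}\label{eq:L2}
\epsilon_d(z):=\|\hat\zeta_z-\zeta_z\|_{L^2}\to0,\qquad \epsilon_d(z)+|\zeta_z|\le C|z| .
\end{equation}
In particular $F_t$ is bounded and continuous. It is real by symmetry under complex conjugation. The $n+1$ samples are exchangeable, so
\[
\E\big|[Q(z)Y_+]_0\big|^2=\frac{\E\|Q(z)Y_+\|^2}{n+1}\le\frac{\|w\|^2}d .
\]
Replacing $\hat\zeta_z$ by $\zeta_z$ turns the right side of \eqref{eq:exact} into $[F_t(K_+)Y_+]_0$. By Cauchy--Schwarz and dominated convergence,
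\[
\E\big|\Delta-[F_t(K_+)Y_+]_0\big|\le\frac{\|w\|}{\sqrt d}\int_\gamma\epsilon_d(z)\,|\omega_t|(\dd z)\to0 .
\]
So by \eqref{eq:rot2}, $\Delta$ converges in law to $\mathcal N(0,\kappa)$, where $\kappa=\int F_t^2\,\dd\sigma$.

\paragraph{Step 4: read off the variance.} Given $Z$, the residual $\Delta$ is exactly $\mathcal N(0,\Eg(b_t))$. Therefore, for every real $\theta$,
\[
\E\,e^{-\theta^2\Eg(b_t)/2}=\E\,e^{i\theta\Delta}\to e^{-\theta^2\kappa/2}.
\]
The values $\theta^2=2$ and $\theta^2=4$ show that the mean of $e^{-\Eg(b_t)}$ tends to $e^{-\kappa}$ and that its variance tends to zero. Hence $\Eg(b_t)\toP\kappa$.

\paragraph{Step 5: the initialization.} By Cauchy's formula and \eqref{eq:schur},
\[
\frac1d\Tr\big[Ae^{-2t(S+\lambda)}A^T\big]=\E_\chi\big[\hat x^Te^{-2t(S+\lambda)}\hat x\big]
=\frac1{2i\pi}\int_\gamma e^{-2t(z+\lambda)}\Big(1+\frac{\E_\chi\hat\zeta_z}z\Big)\dd z .
\]
By \eqref{eq:L2} and dominated convergence, replacing $\E_\chi\hat\zeta_z$ by $\zeta_z$ makes an error that tends to zero in $L^1$. With \eqref{eq:gensplit}, this proves \eqref{eq:square}. \qed

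\section{Closed-contour expressions}\label{app:contour}

We prove Results~\ref{res:main} and~\ref{res:train}. Since an admissible contour exists, $\mu$ and $\sigma$ are carried by some interval $[0,L]$. Off this interval $m$ is holomorphic and does not vanish. So $\zeta$ is holomorphic there, and $\zeta_z=-z+O(1)$ at infinity. Until Section~\ref{app:other} we take for $\Gamma$ a thin rectangle around $[0,L]$, inside the half-strip.

\subsection{The equation for $\tilde f_1$}
For $x,y\in\mathbb D$, equation \eqref{eq:f1} reads $(1-D)\tilde f_1=\zeta_x\zeta_yN$, where
\[
D=\int\frac{\phi u\,\rho(\dd u)}{(\phi u+\zeta_x)(\phi u+\zeta_y)},\qquad
N=\int\frac{\nu(\dd u)}{(\phi u+\zeta_x)(\phi u+\zeta_y)} .
\]
Taking differences of \eqref{eq:zeta} and of \eqref{eq:q} at $x$ and $y$ gives
\[
\frac{\zeta_y-\zeta_x}{x-y}\,(1-D)=1,\qquad\frac{q(x)-q(y)}{x-y}=\frac{\zeta_y-\zeta_x}{x-y}\,N .
\]
By continuity, these identities also hold at $x=y$, with derivatives. Thus $D\ne1$, and the unique solution of \eqref{eq:f1} is
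\begin{equation}\label{eq:f1sigma}
\tilde f_1(x,y)=\zeta_x\zeta_y\frac{q(x)-q(y)}{x-y}=\int\frac{\zeta_x}{v-x}\,\frac{\zeta_y}{v-y}\,\sigma(\dd v).
\end{equation}
With $k_v(z)=1-\zeta_z/(v-z)$, equations \eqref{eq:q}, \eqref{eq:f02} and \eqref{eq:f1sigma} give
\begin{equation}\label{eq:fk}
f_2(z)=\int k_v(z)\,\sigma(\dd v),\qquad f_1(x,y)=\int k_v(x)k_v(y)\,\sigma(\dd v).
\end{equation}

\subsection{Test error}
Let $t>0$ and $v\in[0,L]$. The function $k_v$ is holomorphic off $[0,L]$ and vanishes at infinity, so $k_v(z)=\frac{-1}{2i\pi}\oint_\Gamma\frac{k_v(x)}{x-z}\dd x$ for $z\in\gamma$. Integrating against $\omega_t$ and using \eqref{eq:res}, we get
\begin{equation}\label{eq:Fclosed}
F_t(v)=1+\frac1{2i\pi}\oint_\Gamma g_t(x)k_v(x)\,\dd x .
\end{equation}
Square this identity and integrate against $\sigma$. By \eqref{eq:fk}, the outcome is $\int F_t^2\,\dd\sigma=c_0+\mathcal B_1(t)$. In the second term of \eqref{eq:square}, Cauchy's theorem and the exponential decay allow us to replace $\gamma$ by $\Gamma$, which gives $r_0^2\mathcal B_0(t)$.

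At $t=0$, \eqref{eq:gensplit} tends to $c_0+r_0^2\Tr_d[U]$. This agrees with the formula. Indeed $\mathcal B_1(0)=0$, and by the residue at infinity and \eqref{eq:zeta}, $\mathcal B_0(0)=\lim_{z\to-\infty}(\zeta_z+z)=\Tr_d[U]$.

\subsection{Training error}
For $t>0$ the integrands in \eqref{eq:trainsplit} are bounded and continuous, so Result~\ref{res:spec} lets us replace $\mu_n,\sigma_n$ by $\mu,\sigma$. Cauchy's formula gives the analogue of \eqref{eq:Fclosed}:
\[
1-vg_t(v)=1+\frac1{2i\pi}\oint_\Gamma g_t(z)\frac v{v-z}\,\dd z,
\qquad
ve^{-2t(v+\lambda)}=\frac{-1}{2i\pi}\oint_\Gamma e^{-2t(z+\lambda)}\frac v{v-z}\,\dd z .
\]
Moreover $\frac v{v-z}=1-\eta_z\frac{\zeta_z}{v-z}$ and $\eta_zf_0(z)=1-\eta_z$. With \eqref{eq:q} and \eqref{eq:f1sigma}, these identities yield
\begin{equation}\label{eq:h}
h_0(z)=\int\frac{v\,\mu(\dd v)}{v-z},\qquad h_2(z)=\int\frac{v\,\sigma(\dd v)}{v-z},\qquad h_1(x,y)=\int\frac{v^2\,\sigma(\dd v)}{(v-x)(v-y)} .
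\end{equation}
Expanding the square as before gives the formula of Result~\ref{res:train}. At $t=0$ we have $\frac1n\Tr K=\frac1n\sum_ju_j\|\xi_j\|^2\toP\Tr_d[U]$ by \eqref{eq:quad}. This equals $\mathcal H_0(0)$, because $h_0=\eta f_0$ and $\eta_z\to1$ at infinity.

\subsection{Other admissible contours}\label{app:other}
By Cauchy's theorem, both results now hold for every contour around $[0,L]$. An admissible contour may also cross $[0,L]$, through a gap in the spectrum. To cover this case it suffices to show that the integrands are holomorphic on $\C\setminus\Lambda$, where all admissible contours are homologous. For $h_0,h_1,h_2$ this is clear from \eqref{eq:h}. For $f_0,f_1,f_2$, by \eqref{eq:fk} and since $\supp\sigma\subset\Lambda\cup\{0\}$, it suffices that $\zeta_z/z$ be holomorphic there. Its reciprocal $zm(z)=h_0(z)-1$ is holomorphic off $\Lambda$, so we must only exclude real zeros $x\notin\Lambda$ of this function. We use \eqref{eq:zeta} in the form
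\begin{equation}\label{eq:zeta2}
1+zm(z)=\int\frac{\rho(\dd u)}{\phi u+\zeta_z},\qquad z\in\mathbb D .
\end{equation}

Suppose first that $x\ne0$ and $m(x)=0$. Since $m'(x)>0$, we have $|\Im\zeta_{x+i\delta}|\to\infty$ as $\delta\downarrow0$. The right side of \eqref{eq:zeta2} then tends to $0$ and the left side to $1$, a contradiction.

Suppose next that $x=0\notin\Lambda$ and that $zm(z)$ vanishes at $0$, that is, $\mu(\{0\})=0$. As $\hat\mu$ vanishes near $0$, this forces $\psi=\phi$ and $\mu=\hat\mu$, so $\zeta_0=1/m(0)\in(0,\infty)$. Letting $z\uparrow0$ in \eqref{eq:zeta2} gives $\int\frac{\rho(\dd u)}{\phi u+\zeta_0}=1$. Hence $\Tr_d[U(\phi U+a)^{-1}]>1$ for $0<a<\zeta_0$. But $U$ has rank at most $p_A$, so this trace is at most $\psi/\phi=1$, again a contradiction. This completes the proofs of Results~\ref{res:main} and~\ref{res:train}. \qed

\end{document}
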